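\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\mn}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
  \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Restricted isometries for high-dimensional mixingales and linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many observations of a high-dimensional mixingale are needed for its sample covariance matrix to be accurate in every $s$-sparse direction. Suppose that the population spectrum is bounded and that products of two coordinates have mixingale coefficients $\rho_m$. Then $T\gtrsim s\sum_{m\le T}\rho_m$ observations are sufficient and, for every sequence $\rho_m$, necessary in the worst case. For summable coefficients this is linear in $s$, whereas arguments based on the maximum entrywise norm need $T\gtrsim s^2$. The proof rests on a Freedman inequality for quadratic forms that is uniform over all directions of $\R^n$. Its factor $\log n\,\log^2T$ is shown to be optimal up to $\log\log T$. We extend the bound to autocovariance matrices of linear processes with sub-Weibull mixingale innovations, and apply it to sparse vector autoregressions and to long-run covariance matrices.
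\end{abstract}

\section{Introduction}
In this paper we ask how long a high-dimensional time series must be observed before its sample covariance matrix can be trusted in every sparse direction. Our hypotheses on tails and dependence are entrywise. They require only that products of two coordinates be mixingales, so that their conditional means forget the distant past. Hypotheses of this type are used for conditionally heteroskedastic and misspecified models, in which mixing may fail or be hard to check \citep{mmm2022,asw2023,ml2023}.

Let $\widehat\Sigma$ be the sample covariance matrix of $T$ observations in $\R^n$, and let $\Sigma$ be its mean. The theory of sparse estimation needs $v'\widehat\Sigma v$ to be close to $v'\Sigma v$ for all $v$ with about $s$ nonzero entries. This is the restricted isometry property, and its lower half is the restricted eigenvalue condition. \citet{ml2023}, building on \citet{jiang2009}, bound the largest entry of $\widehat\Sigma-\Sigma$ for linear processes with sub-Weibull mixingale innovations. They reach sparse directions by multiplying this bound by $|v|_1^2$, and they point out that such changes of norm are conservative. Since entries converge at rate $T^{-1/2}$, the step requires $T\gtrsim s^2$. The same step is taken by \citet{kc2015}, \citet{mmm2022} and \citet{asw2023}, and for adaptively collected data by \citet{aap2022}.

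For independent observations with bounded entries, $T$ need only exceed $s$ by logarithmic factors \citep{rv2008,rz2013,b2014}. At fixed accuracy, \citet{hr2017} and \citet{bdjr2021} obtain $s\log^2s\,\log n$. For sampled Fourier and Hadamard matrices, \citet{bik2026} recently removed one factor $\log s$, matching the lower bound of \citet{bllmr2019} in the Hadamard case. Under dependence, the entrywise norm has been avoided by assuming more: Gaussianity \citep{bm2015}, $\beta$-mixing together with tail bounds in all directions \citep{wlt2020}, conditionally sub-Gaussian entries \citep{bgsw2019}, or anti-concentration \citep{crt2023}. A mixingale need have none of these properties. It cannot in general be coupled with independent blocks, because only a few of its moments are required to forget the past.

We show that, up to logarithmic factors, the correct condition is
\begin{equation}\label{eq:threshold}
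T\gtrsim s\sum_{m=0}^T\rho_m ,
\end{equation}
where $\rho_m$ is the mixingale coefficient at lag $m$, measured in $L_p$ with $p$ at least of order $\log(nT)$. Sufficiency is our main result, Theorem~\ref{t:main}. Theorem~\ref{t:sharp} shows that, for every sequence $\rho_m$, sparse regression can be impossible by any method below this threshold. The main tool is a martingale inequality, Theorem~\ref{t:mart}, with the same number of logarithms as the bound of \citet{hr2017}. In view of \citet{bik2026} one might expect one of them to be removable. Theorem~\ref{t:log} shows that it is not.

Several ingredients are borrowed. Sparse approximation by sampling is Maurey's empirical method \citep{c1985}, and the splitting of a quadratic form by magnitude comes from \citet{b2014} and \citet{hr2017}. Telescoping over lags goes back to \citet{m1975}, and dyadic lags appear in \citet{pu2005}. The new difficulty is that the error of the conditional covariance at lag $m$ has small entries but is neither positive nor of low rank. We show that a lower bound on its spectrum is an adequate substitute. This is what produces the first power of $\rho_m$ in \eqref{eq:threshold}.

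The inequality passes to linear processes, including those with long memory, and it strengthens both applications of \citet{ml2023}. The oracle bound for the LASSO in a vector autoregression holds as soon as the bound itself is small. The stochastic error of a flat-top estimator of the long-run covariance with bandwidth $M$ is of order $\sqrt{sM/T}$, up to logarithms, in all $s$-sparse directions. Longer proofs are in the supplement.

\subsection{Notation}
We write $|v|_p$ for the $\ell_p$ norm of a vector, $e_i$ for the coordinate vectors, and $\|Z\|_p$ for the $L_p$ norm of a random variable. For a matrix, $\mn{A}$ is the spectral norm, $\mn{A}_{\max}$ the largest absolute entry and $\mn{A}_\infty$ the largest $\ell_1$ norm of a row. For $s\ge1$ let
\[
\mn{A}_{(s)}=\sup\{|v'Aw|:\ |v|_2,|w|_2\le1,\ |v|_1,|w|_1\le\sqrt s\}.
\]
This norm equals $\mn{A}_{\max}$ at $s=1$ and $\mn{A}$ at $s=n$, and it dominates the spectral norm of every $s\times s$ submatrix. The relation $A\succeq B$ means that $A-B$ is positive semidefinite. All processes are adapted to a filtration $\{\F_t\}_{t\in\mathbb Z}$, and $\E_t=\E[\,\cdot\,|\F_t]$. For a confidence parameter $\tau>0$ we put
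\[
\cL=\log(2n)\log^2(2T)+\tau,\qquad \ell=2+\log(nT)+\tau .
\]
The letters $c,c_1,c_2,\dots$ denote positive constants, and $c$ may change from line to line. They are absolute in Theorems~\ref{t:mart}--\ref{t:sharp}. Elsewhere they may depend on the parameters $\alpha$, $\gamma$ and $c_0\ge1$ of the assumptions.

\section{Preliminaries and main inequalities}\label{s:basic}
This section fixes the tail and dependence conditions. It then gives the inequalities for martingales and for mixingales, each followed by a lower bound.

\subsection{Sub-Weibull tails}
We use the moment form of the definition. See \citet{kc2022} for equivalent forms.
\begin{definition}[Sub-Weibull random variable]
A random variable $Z$ is sub-Weibull$(\alpha)$ with constant $c_0$ if $\|Z\|_p\le c_0p^{1/\alpha}$ for all $p\ge1$.
\end{definition}
Such tails turn $L_1$ bounds into $L_p$ bounds. Indeed, by H\"older's inequality,
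\begin{equation}\label{eq:interp}
\|Z\|_1\le a\epsilon\ \text{ and }\ \|Z\|_{2p}\le a\quad\Longrightarrow\quad\|Z\|_p\le a\,\epsilon^{1/(2p-1)} .
\end{equation}

\subsection{Second-order mixingales}
\begin{definition}[Second-order mixingale]
Let $1\le p\le\infty$ and $\rho_0\ge\rho_1\ge\dots\ge0$. A process $\{X_t\}$ in $\R^n$ is a second-order $L_p$-mixingale with coefficients $\rho_m$ if, for all $i,j,t$ and $0\le m\le T$,
\[
\big\|\E_{t-m}[X_{it}X_{jt}]-\E[X_{it}X_{jt}]\big\|_p\le\rho_m .
\]
\end{definition}
The process need not be stationary or centred. We write $\widehat\Sigma=T^{-1}\sum_{t=1}^TX_tX_t'$ and $\Sigma=\E\widehat\Sigma$. Dependence enters our bounds through
\[
D_T=\Big(\sum_{m=0}^T\sqrt{\frac{\rho_m}{m+1}}\Big)^2,\qquad D_T^*=\max_{0\le m\le T}(m+1)\rho_m .
\]
Monotonicity gives $(m+1)\rho_m\le D_T$, and it follows that
\begin{equation}\label{eq:D}
D_T^*\le\sum_{m=0}^T\rho_m\le D_T\le\big(1+\log(T+1)\big)^2D_T^* .
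\end{equation}

\subsection{Concentration inequality for martingales}
\begin{theorem}[Uniform Freedman inequality for quadratic forms]\label{t:mart}
Let $A_1,\dots,A_T$ be adapted symmetric $n\times n$ matrices. Suppose that $\mn{A_t}_{\max}\le K$ and $A_t\succeq-\kappa I$ almost surely, for constants $K,\kappa\ge0$. Define
\[
Q_k(v)=\sum_{t=1}^k\big(v'A_tv+2\kappa|v|_2^2\big),\qquad
\bar Q_k(v)=\sum_{t=1}^k\big(v'\E_{t-1}[A_t]v+2\kappa|v|_2^2\big).
\]
Then, with probability at least $1-e^{-\tau}$, for all $v\in\R^n$ and all $k\le T$,
\begin{equation}\label{eq:mart}
\Big|\sqrt{Q_k(v)}-\sqrt{\bar Q_k(v)}\Big|\le c\,|v|_1\sqrt{K\cL}.
\end{equation}
\end{theorem}

For example, take $A_t=X_tX_t'$ and $\kappa=0$, where $X_t\in[-1,1]^n$ is any adapted sequence. Then $Q_T(v)\ge\bar Q_T(v)/2-c\cL|v|_1^2$ for all $v$. A restricted eigenvalue of constant size therefore passes from the predictable Gram matrix to the observed one when $T\ge cs\cL$. The matrix Freedman inequality \citep{t2011} with a union bound over supports needs $T\gtrsim s^2\log(en/s)$.

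The next result shows that $\cL$ cannot be reduced by more than a factor of order $\log\log T$, even in this example.

\begin{theorem}[The logarithms are needed]\label{t:log}
Let $T$ be sufficiently large and $T\le n\le e^{\sqrt T}$. There is a martingale difference sequence $X_1,\dots,X_T$ in $[-1,1]^n$ such that, with probability at least $1/2$, some $v$ with $|v|_1\le1$ satisfies
\[
\sum_{t=1}^T(v'X_t)^2\le\log n\qquad\text{and}\qquad
\sum_{t=1}^Tv'\E_{t-1}[X_tX_t']v\ge c\,\frac{\log n\,\log^2T}{\log\log T}.
\]
\end{theorem}

The sequence runs about $\log T/\log\log T$ coupon collector experiments in succession. Each is set up inside the subspace that the previous one missed, so that a single vector $v$ is missed by all of them.

\subsection{Concentration inequality for mixingales}
\begin{theorem}[Restricted isometry for mixingales]\label{t:main}
Let $\{X_t\}$ be a second-order $L_p$-mixingale with coefficients $\rho_m$, and put $\Theta=(8n^2T^2e^\tau)^{1/p}$.

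(a) Suppose that $\mn{\E X_tX_t'}\le\Lambda$ for all $t$, and let $r^2=c\,\Theta D_T\cL/T$. With probability at least $1-e^{-\tau}$,
\begin{equation}\label{eq:main}
|v'(\widehat\Sigma-\Sigma)v|\le r\sqrt\Lambda\,|v|_1|v|_2+r^2|v|_1^2\qquad\text{for all }v\in\R^n .
\end{equation}

(b) Suppose instead that $\|X_{it}\|_{2p}\le\sigma$ for all $i,t$, and fix $1\le m\le T$. With probability at least $1-e^{-\tau}$,
\[
\Big|\sqrt{v'\widehat\Sigma v}-\sqrt{v'\Sigma v}\Big|\le c\,|v|_1\sqrt{\Theta\Big(\frac{m\sigma^2\cL}{T}+\rho_m\Big)}\qquad\text{for all }v\in\R^n .
\]
\end{theorem}

Note that $\Theta\le e^2$ when $p\ge\ell$. Applying \eqref{eq:main} to $v+w$ and $v-w$ gives
\begin{equation}\label{eq:snorm}
\mn{\widehat\Sigma-\Sigma}_{(s)}\le2\big(r\sqrt{\Lambda s}+r^2s\big)\qquad\text{for all }s\ge1 .
\end{equation}
For bounded $\Lambda$ and $\Theta$, accuracy $\epsilon\le1$ in all $s$-sparse directions is thus reached when $T$ is a sufficiently large multiple of $\epsilon^{-2}sD_T\cL$. The product $sD_T$ is needed, up to logarithms, whatever the coefficients are.

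\begin{theorem}[Matching lower bound]\label{t:sharp}
Let $1=\rho_0\ge\rho_1\ge\dots\ge0$, let $s\le n$ be an integer, and suppose that $T\le sD_T^*/10$. There is a strictly stationary martingale difference sequence with $|X_{it}|\le3$ and $\E X_tX_t'=I$ that is a second-order $L_\infty$-mixingale with coefficients $10,\rho_1,\rho_2,\dots$, and there is a nonrandom $s$-sparse unit vector $v$, such that
\[
\Pr(v'X_1=\dots=v'X_T=0)\ge1/2 .
\]
\end{theorem}
\begin{proof}
Choose $m\le T$ attaining $D_T^*$, and note that $s\rho_m\ge10T/(m+1)\ge5$. Cut $\mathbb Z$ into blocks of length $m+1$, with a uniformly random offset. Let $Z_t$ be constant on blocks and independent across blocks, equal to $s\rho_m$ with probability $1/(s\rho_m)$ and to $0$ otherwise. Let $v=s^{-1/2}(e_1+\dots+e_s)$ and
\[
X_t=(I-vv')\xi_t+\sqrt{Z_t}\,\varepsilon_tv ,
\]
where the $\varepsilon_t$ and the entries of the $\xi_t$ are independent random signs. Let $\F_t$ be generated by the offset and by $(Z_u,\xi_u,\varepsilon_u)_{u\le t}$. Then $|X_{it}|\le3$, $\E_{t-1}X_t=0$, and for $k\ge1$,
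\[
\E_{t-k}[X_tX_t']-I=(\E_{t-k}Z_t-1)\,vv' .
\]
This matrix vanishes if $k>m$, and its entries are at most $\rho_m\le\rho_k$ in absolute value if $k\le m$. At most $T/(m+1)+2\le5T/(m+1)$ blocks meet $\{1,\dots,T\}$. Hence $Z_1=\dots=Z_T=0$ except with probability at most $5T/(sD_T^*)\le1/2$.
\end{proof}

By \eqref{eq:D}, Theorems~\ref{t:main} and~\ref{t:sharp} establish the threshold \eqref{eq:threshold}. It is also the threshold for recovering an $s$-sparse $\beta$ from $y_t=\beta'X_t$ when $\Sigma=I$. Above it, $\ell_1$ minimisation recovers every such $\beta$ \citep{c2008}. Below it, all multiples of $v$ may produce the same data with probability at least $1/2$.

Consider $\rho_m=(m+1)^{-a}$. Then $D_T$ is of order $1$, $\log^2T$ or $T^{1-a}$ according as $a>1$, $a=1$ or $a<1$. Up to logarithms, the required sample size is
\[
T\asymp s^{\max(1,\,1/a)} .
\]
For every $a>1/2$ the entries of $\widehat\Sigma$ converge at rate $T^{-1/2}$ \citep{m1975}, so the entrywise norm cannot see the transition at $a=1$. The quadratic requirement is the true one only at McLeish's critical exponent $a=1/2$.

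With light tails and fast decay, it is enough to have the mixingale property in $L_1$.
\begin{corollary}[Sub-Weibull case]\label{c:sw}
Let every $X_{it}$ be sub-Weibull$(\alpha)$ with constant $c_0$, let $\mn{\E X_tX_t'}\le\Lambda$, and let $\{X_t\}$ be a second-order $L_1$-mixingale with coefficients $c_0e^{-m^\gamma/c_0}$. Then \eqref{eq:main} holds with probability at least $1-e^{-\tau}$ for
\[
r^2=c\,\ell^{\,1+2/\alpha+1/\gamma}\log^2(2T)/T .
\]
\end{corollary}
\begin{proof}
Take $p=\ell$. By \eqref{eq:interp}, the $L_p$ coefficients are at most $cp^{2/\alpha}e^{-m^\gamma/(2pc_0)}$, so $D_T\le cp^{2/\alpha+1/\gamma}$. Also $\Theta\le e^2$ and $\cL\le c\,\ell\log^2(2T)$.
\end{proof}

\begin{remark}[Factor models]
Part (b) of Theorem~\ref{t:main} does not involve $\Lambda$, so it allows strong common factors. Under the tail and dependence conditions of Corollary~\ref{c:sw}, take $p=\ell$ and $m$ a large multiple of $\ell^{2/\gamma}$. The sample size is then again linear in $s$ up to logarithms. For $\rho_m=(m+1)^{-a}$, part (b) gives only $s^{1+1/a}$.
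\end{remark}

\section{Linear processes with mixingale innovations}\label{s:lp}
We now pass to $Y_t=\sum_{j\ge0}C_ju_{t-j}$. The $C_j$ are $d\times n$ matrices with $d\le c_0n$. Rectangular matrices allow us to stack lags and to select coordinates.

\begin{assumption}[Innovations]
The process $\{u_t\}$ in $\R^n$ is centred, and the following hold for some $\nu\in\{1,2\}$.
(i) For every $b\in\R^n$ and every $t$, $b'u_t$ is sub-Weibull$(\alpha)$ with constant $c_0|b|_\nu$.
(ii) For all $i,j,t$ and all $m,h\ge0$,
\[
\|\E_{t-m}u_{it}\|_1\le c_0e^{-m^\gamma/c_0},\qquad
\big\|\E_{t-m}[u_{it}u_{j,t-h}]-\E[u_{it}u_{j,t-h}]\big\|_1\le c_0e^{-m^\gamma/c_0}.
\]
\end{assumption}
This assumption is in force in Sections~\ref{s:lp}--\ref{s:app}. With $\nu=1$, condition (i) concerns only the marginal laws of the coordinates. The condition on products is the one in Theorem~3 of \citet{ml2023}, with uniform constants.

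\begin{remark}[Lagged products]
The condition for $h\ge1$ does not follow from the others, even for uncorrelated innovations. Let $u_t=\varepsilon_t+\vartheta\varepsilon_{t-1}$, where $\vartheta$ and the $\varepsilon_t$ are independent signs and $\F_t=\sigma(\vartheta,\varepsilon_t,\varepsilon_{t-1},\dots)$. All the other conditions hold, but $\E_{t-m}[u_tu_{t-1}]=\vartheta$ for every $m\ge2$.
\end{remark}

For $k\in\{1,2\}$, we measure the memory of the filter by
\[
\beta_{m,k}=\max_{i\le d}\Big(\sum_{j\ge m}|e_i'C_j|_\nu^k\Big)^{1/k},\qquad
B_{T,k}=\sum_{m=0}^T\frac{\beta_{m,k}}{\sqrt{m+1}} .
\]
The following lemma shows in particular that $Y_t$ is well defined when $\beta_{0,k}<\infty$.

\begin{lemma}\label{l:mom}
Let $a_1=1/\alpha$ and $a_2=1/2+1/\alpha+1/\gamma$. For $k\in\{1,2\}$, $p\ge\max(2,\log n)$ and vectors $b_j\in\R^n$,
\[
\Big\|\sum_{j\ge0}b_j'u_{t-j}\Big\|_p\le c\,p^{a_k}\Big(\sum_{j\ge0}|b_j|_\nu^k\Big)^{1/k}.
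\]
\end{lemma}

\begin{theorem}[Restricted isometry for linear processes]\label{t:lp}
Let $k\in\{1,2\}$. Suppose that $\beta_{0,k}<\infty$ and that $\mn{\E Y_tY_t'}\le\Lambda$ for all $t$. Put
\[
\xi_k^2=\frac{\ell^{\,1+2a_k+1/\gamma}\log^2(2T)}{T}.
\]
With probability at least $1-e^{-\tau}$, the matrix $\widehat\Sigma=T^{-1}\sum_{t=1}^TY_tY_t'$ satisfies \eqref{eq:main} and \eqref{eq:snorm} with $r=cB_{T,k}\,\xi_k$.
\end{theorem}

Under the Beveridge--Nelson condition $\max_i\sum_j(1+j)|e_i'C_j|_\nu\le c_0$, the number $B_{T,1}$ is bounded and we recover the rate of Corollary~\ref{c:sw}. If $\nu=2$, the single condition $\sum_j(1+j)\mn{C_j}^2\le c_0$ gives $B_{T,2}^2\le c\log(2T)$. In both cases the sample size is linear in $s$ up to logarithms.

\begin{remark}[Long memory]
If $|e_i'C_j|_\nu\le c_0(1+j)^{\delta-1}$ with $0<\delta<1/2$, then $B_{T,2}=O(T^\delta)$. It then suffices that $sT^{2\delta-1}$ be small, up to logarithms. This is sharp already for $C_j=(1+j)^{\delta-1}I$ and independent standard Gaussian innovations. Indeed $v'\widehat\Sigma v\ge(v'\bar Y)^2$, where $\bar Y$ is the sample mean, and $\sum_{i\le s}\bar Y_i^2$ is of order $sT^{2\delta-1}$.
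\end{remark}

\section{Empirical autocovariance matrices}\label{s:acov}
For $0\le h<T$, let $\widehat\Gamma_T(h)=T^{-1}\sum_{t=h+1}^TY_tY_{t-h}'$ and $\Gamma_T(h)=\E\widehat\Gamma_T(h)$. One event controls the error in all the norms $\mn{\cdot}_{(s)}$, from the entrywise norm to the spectral norm.

\begin{theorem}\label{t:acov}
Under the conditions of Theorem~\ref{t:lp}, fix $h$ and put $x_s=s(h+1)B_{T,k}^2\xi_k^2$. With probability at least $1-e^{-\tau}$,
\[
\mn{\widehat\Gamma_T(h)-\Gamma_T(h)}_{(s)}\le c\big(\sqrt{\Lambda x_s}+x_s\big)\qquad\text{for all }s\ge1 .
\]
\end{theorem}
\begin{proof}
The stacked vector $(Y_t',Y_{t-h}')'$ is a linear process whose covariance has norm at most $2\Lambda$. Its coefficient tails are at most $\beta_{(m-h)_+,k}$, so its memory constant is at most $2\sqrt h\,\beta_{0,k}+B_{T,k}\le3\sqrt{h+1}\,B_{T,k}$. Apply Theorem~\ref{t:lp} to its $T-h$ observations, take the off-diagonal block in \eqref{eq:snorm}, and multiply by $(T-h)/T$.
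\end{proof}

For fixed $h$ and short memory, the leading term is $\sqrt{s/T}$ up to logarithms. An entrywise bound gives $s/\sqrt T$.

\section{Applications}\label{s:app}
We return to the two problems studied by \citet{ml2023}. Throughout this section $d=n$.

\subsection{LASSO estimation of vector autoregressions}
Fix a lag order $p$, on which constants may now depend. We observe $Y_{1-p},\dots,Y_T$ and put $Z_t=(Y_{t-1}',\dots,Y_{t-p}')'$. Let $A^*$, with rows $a_i^{*\prime}$, minimise $\sum_{t=1}^T\E|Y_t-AZ_t|_2^2$. The residual $W_t=Y_t-A^*Z_t$ is again a linear process in $u_t$.

\begin{assumption}[Identification]
(a) $\mn{\E Y_tY_t'}\le c_0$ for all $t$, and $T^{-1}\sum_t\E Z_tZ_t'\succeq I/c_0$.
(b) For some $\sigma_W\ge1$, both $Y_t$ and $W_t/\sigma_W$ have $B_{T,1}\le c_0$.
(c) $\max_i\sum_j|a_{ij}^*|^q\le R_q$ for some $0\le q<1$, with $0^0=0$.
\end{assumption}
If the autoregression is correctly specified, so that $W_t=u_t$, we may take $\sigma_W=1$. In general the condition on $Y_t$ in (b) implies the one on $W_t$ with $\sigma_W=c(1+\mn{A^*}_\infty)$. Let $\widehat a_i$ minimise $(2T)^{-1}\sum_{t=1}^T(Y_{it}-a'Z_t)^2+\lambda|a|_1$.

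\begin{theorem}[Oracle bound]\label{t:lasso}
There are constants $c_1,c_2,c_3$ with the following property. If Assumption Identification holds, $\xi_1\le1$, $\lambda\ge c_1\sigma_W\xi_1$ and $R_q\lambda^{2-q}\le c_2$, then with probability at least $1-2e^{-\tau}$,
\[
\max_{i\le n}|\widehat a_i-a_i^*|_2^2\le c_3R_q\lambda^{2-q}.
\]
\end{theorem}

The only restriction on sparsity is that the error bound be small. With $\lambda$ of the order of the entrywise error, the restricted eigenvalue arguments of \citet{mmm2022}, \citet{asw2023} and \citet{ml2023} need $R_q\lambda^{1-q}$ to be bounded. For bounded $\sigma_W$, and up to logarithms, the admissible range grows from $R_q\ll T^{(1-q)/2}$ to $R_q\ll T^{1-q/2}$. Under exact sparsity it grows from $s\ll\sqrt T$ to $s\ll T$.

The estimator of \citet{hll2015} needs no restricted eigenvalue, but its tuning parameter carries a factor $\mn{A^*}_\infty$. That factor can be of order $\sqrt s$ in a correctly specified VAR(1) with $\mn{A^*}\le1/2$. For $\nu=2$ such a model satisfies (b) with $\sigma_W=1$.

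\subsection{Long-run covariance matrix}
Let $\{u_t\}$ be weakly stationary, and write $\Gamma(h)=\E Y_tY_{t-h}'$ and $\Omega=\sum_{h\in\mathbb Z}\Gamma(h)$. For an integer $1\le M\le T/4$ define
\[
S_{t,M}=\frac1{\sqrt M}\sum_{h=0}^{M-1}Y_{t-h},\qquad
\widehat\Omega_M=\frac1{T-M+1}\sum_{t=M}^TS_{t,M}S_{t,M}',\qquad
\widetilde\Omega_M=2\widehat\Omega_{2M}-\widehat\Omega_M .
\]
Up to end effects, $\widetilde\Omega_M$ is the trapezoidal flat-top estimator of \citet{pr1995}.

\begin{corollary}\label{c:hac}
Suppose that $\max_i\sum_j(1+j)|e_i'C_j|_\nu\le c_0$ and that $\sum_h(1+|h|)^a\mn{\Gamma(h)}\le c_0$ for some $a>0$. With probability at least $1-2e^{-\tau}$,
\[
\mn{\widetilde\Omega_M-\Omega}_{(s)}\le c\big(\sqrt{sM}\,\xi_2+sM\xi_2^2+M^{-a}\big)\qquad\text{for all }s\ge1 .
\]
\end{corollary}
\begin{proof}
The process $S_{t,M}$ is linear with coefficients $M^{-1/2}\sum_{h<M}C_{j-h}$, where $C_j=0$ for $j<0$. By Minkowski's inequality its tails satisfy
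\[
\beta_{m,2}\le\max_i\sum_{j>m-M}|e_i'C_j|_\nu\le\frac{c_0}{1+(m-M)_+},
\]
so its memory constant $B_{T,2}$ is at most $c\sqrt M$. Its covariance is $\sum_h(1-|h|/M)_+\Gamma(h)$, of norm at most $c_0$. Apply Theorem~\ref{t:lp} with bandwidths $M$ and $2M$. Finally, $\E\widetilde\Omega_M$ is a sum of the $\Gamma(h)$ with weights in $[0,1]$ that equal one for $|h|\le M$. The bias therefore has spectral norm at most $c_0M^{-a}$.
\end{proof}

Up to logarithms, the best bandwidth gives the rate $(s/T)^{a/(2a+1)}$. The entrywise bound of \citet{ml2023} has stochastic term $M/\sqrt T$, which leads to $T^{-a/(2a+2)}$. The gain is thus polynomial even at $s=1$.

\section{Discussion}
Entrywise mixingale conditions contain more information than entrywise concentration extracts from them. The extra information is that a conditional covariance matrix is positive, so that its error cannot fall below $-\Lambda I$. Using this at every lag gives the threshold \eqref{eq:threshold}, with no mixing and no condition on directional tails.

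Some questions about the bounds remain open. Theorems~\ref{t:mart} and~\ref{t:log} differ by a factor $\log\log T$. The sequence in Theorem~\ref{t:log} has a random conditional covariance, so it does not determine the logarithmic factor in Theorem~\ref{t:main}, even when $\rho_1=0$. We do not know whether $\Lambda|v|_2^2$ can be replaced by $v'\Sigma v$ in \eqref{eq:main} for slowly decaying coefficients. We also make no claim that the dependence on $h$ in Theorem~\ref{t:acov} is optimal.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Preliminaries}
This section contains the four lemmas behind Theorem~\ref{t:mart}. Fix $\kappa\ge0$, and let $\cA$ be the set of symmetric $n\times n$ matrices with $\mn{A}_{\max}\le1$ and $A\succeq-\kappa I$. For $|v|_1=1$ and $A\in\cA$ put
\[
\eta_v(A)=v'Av+2\kappa|v|_2^2 .
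\]
Since $v'Av\ge-\kappa|v|_2^2$, both $|v'Av|$ and $\kappa|v|_2^2$ are at most $\eta_v(A)$.

\subsection{Sampling a quadratic form}
The first lemma is the substitute for positivity.

\begin{lemma}\label{l:self}
If $A\in\cA$ and $|v|_1=1$, then $\sum_i|v_i|(Av)_i^2\le4\eta_v(A)$.
\end{lemma}
\begin{proof}
Let $S=\{i:\kappa|v_i|\le1\}$. Since $|(Av)_i|\le1$, the indices outside $S$ contribute at most $\sum_{i\notin S}|v_i|\le\kappa\sum_{i\notin S}v_i^2$. Let $D$ be diagonal with entries $|v_i|1\{i\in S\}$, and let $B=A+\kappa I\succeq0$. The matrix $D^{1/2}AD^{1/2}$ has Frobenius norm at most $1$, and $\kappa\mn{D}\le1$. Hence $\mn{B^{1/2}DB^{1/2}}=\mn{D^{1/2}BD^{1/2}}\le2$. The indices in $S$ therefore contribute
\[
|D^{1/2}Av|_2^2\le2|D^{1/2}Bv|_2^2+2\kappa^2|D^{1/2}v|_2^2\le4v'Bv+2\kappa\sum_{i\in S}v_i^2 .
\]
The total is at most $4v'Av+6\kappa|v|_2^2$.
\end{proof}

A \emph{draw from $v$} is a random vector equal to $\operatorname{sign}(v_i)e_i$ with probability $|v_i|$. Its mean is $v$. We write $\Pr^*$ and $\E^*$ for probability and expectation over such draws, which are independent of the data.

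\begin{lemma}\label{l:sample}
Let $A\in\cA$ and $|v|_1=1$. Let $\hat v$ and $\tilde v$ be independent, each the average of $k$ independent draws from $v$, and put $g(A)=\hat v'A\tilde v$. Then $|g(A)|\le1$, $\E^*g(A)=v'Av$, and for $y\ge1$,
\[
{\Pr}^*\Big(|g(A)-v'Av|>7\sqrt{\eta_v(A)y/k}+7y/k\Big)\le5e^{-y}.
\]
\end{lemma}
\begin{proof}
The first two claims are immediate. Define the seminorm $N(w)=(\sum_i|v_i|w_i^2)^{1/2}$. For fixed $w$ with $|w|_\infty\le1$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
|w'(\hat v-v)|\le N(w)\sqrt{2y/k}+4y/(3k)
\end{equation}
except with probability $2e^{-y}$, and likewise for $\tilde v$. The variable $N(A(\tilde v-v))$ has second moment at most $1/k$. Changing one draw changes it by at most $2/k$. By the bounded differences inequality and Lemma~\ref{l:self}, except with probability $e^{-y}$,
\[
N(A\tilde v)\le N(Av)+k^{-1/2}+\sqrt{2y/k}\le2\sqrt{\eta_v(A)}+(1+\sqrt2)\sqrt{y/k}.
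\]
Now write $g(A)-v'Av=(A\tilde v)'(\hat v-v)+(Av)'(\tilde v-v)$. Apply \eqref{eq:bern} to each term, conditionally on $\tilde v$ for the first.
\end{proof}

\subsection{Decomposition by magnitude}
We next write every quadratic form, up to a small error, as an average of functions from fixed finite families. A pilot sample selects the scale of $v'Av$, and a fresh sample estimates it without bias at that scale.

\begin{lemma}\label{l:dec}
Let $J_0=\lceil\log_2T\rceil$. There are finite families $\Phi_0,\dots,\Phi_{J_0}$ of Borel functions on $\cA$, with
\[
\max_{\phi\in\Phi_j}\sup_{A\in\cA}|\phi(A)|\le3\cdot2^{-j},\qquad\log|\Phi_j|\le c\,2^j\log(2n)\log(2T),
\]
that have the following property. For every $v$ with $|v|_1=1$ there are random elements $\phi_j\in\Phi_j$ such that, for all $A\in\cA$,
\begin{equation}\label{eq:dec}
\Big|\E^*\sum_j\phi_j(A)-v'Av\Big|\le\frac1T,\qquad\E^*\sum_j|\phi_j(A)|\le3\eta_v(A)+\frac2T .
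\end{equation}
\end{lemma}
\begin{proof}
Put $h_j=2^{-j}$, $y=\log(10T(J_0+1))$ and $k_j=2^j\lceil5000y\rceil$. Given $v$, let $J\le J_0$ be the least $j\ge0$ with $h_j\le\max(\kappa|v|_2^2,1/T)$. Then $h_J\le\eta_v(A)+1/T$ for all $A\in\cA$. For $j\le J$, let $g_j$ and $\bar g_j$ be copies of the random function of Lemma~\ref{l:sample} with $k=k_j$, all independent. Let $\sigma(A)$ be the least $j<J$ with $|g_j(A)|>h_j/2$, and let $\sigma(A)=J$ if there is none. Define
\[
\phi_j(A)=\bar g_j(A)\,1\{\sigma(A)=j,\ |\bar g_j(A)|\le3h_j\}\quad(j\le J),\qquad\phi_j=0\quad(j>J).
\]
For $j\le J$, the function $\phi_j$ is determined by whether $j=J$ and by the draws used in $g_0,\dots,g_j,\bar g_j$. There are at most $6k_j$ such draws, each with $2n$ possible values. Thus $\phi_j$ belongs to a family $\Phi_j$ of at most $1+2(2n)^{6k_j}$ functions, and this family does not depend on $v$.

Fix $A$, put $f=v'Av$, and omit the argument $A$. If $J=0$, then $\phi_0=\bar g_0$ and $|\phi_0|\le h_J$, so \eqref{eq:dec} holds. Assume $J\ge1$, so that $\kappa|v|_2^2<2h_J$. Call $j\le J$ \emph{admissible} if $|f|\le2h_j$. For such $j$ we have $\eta_v(A)\le6h_j$, and the deviation in Lemma~\ref{l:sample} is at most $h_j/4$. Hence the event
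\[
G=\{|g_j-f|\le h_j/4\ \text{ and }\ |\bar g_j-f|\le h_j/4\ \text{ for all admissible }j\}
\]
has $\Pr^*(G^c)\le10(J_0+1)e^{-y}=1/T$.

Suppose that $G$ occurs. The index $0$ is admissible. If $j<\sigma$ is admissible, then $|f|\le|g_j|+h_j/4\le h_j$, so $j+1$ is admissible. Therefore $\sigma$ is admissible and $|\bar g_\sigma|\le|f|+h_\sigma/4\le3h_\sigma$. This gives $\sum_j\phi_j=\bar g_\sigma$. If $\sigma<J$, then also $|f|\ge|g_\sigma|-h_\sigma/4>h_\sigma/4$. In all cases,
\[
\sum_j|\phi_j|=|\bar g_\sigma|\le2|f|+h_J\le3\eta_v(A)+1/T .
\]
On $G^c$, both $\sum_j|\phi_j|$ and $|\sum_j\phi_j-\bar g_\sigma|$ are at most $1$. Finally, $\sigma$ is independent of the $\bar g_j$, so $\E^*\bar g_\sigma=f$. This proves \eqref{eq:dec}.
\end{proof}

\subsection{Scalar martingales}
The last lemma is a standard variant of the inequality of \citet{f1975}.
\begin{lemma}\label{l:fr}
Let $z_t$ be adapted with $|z_t|\le h$, and let $0<\theta\le1$ and $H>0$. With probability at least $1-2e^{-H}$, for all $k$,
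\[
\Big|\sum_{t=1}^k(z_t-\E_{t-1}z_t)\Big|\le\theta\sum_{t=1}^k\E_{t-1}|z_t|+hH/\theta .
\]
\end{lemma}
\begin{proof}
Let $\lambda=\pm\theta/h$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process
\[
\exp\sum_{t\le k}\big(\lambda(z_t-\E_{t-1}z_t)-\lambda^2h\,\E_{t-1}|z_t|\big)
\]
is a nonnegative supermartingale starting at $1$. It ever exceeds $e^H$ with probability at most $e^{-H}$.
\end{proof}

\section{Proofs of the theorems}
\subsection{Martingales}
\begin{proof}[Proof of Theorem~\ref{t:mart}]
The case $K=0$ is trivial. By homogeneity take $K=1$ and $|v|_1=1$. We compute $\E_{t-1}$ from a regular conditional law of $A_t$ on $\cA$, so that \eqref{eq:dec} can be integrated for all $v$ at once.

Apply Lemma~\ref{l:fr} to $z_t=\phi(A_t)$ for every $j\le J_0$, every $\phi\in\Phi_j$ and every $\theta\in\{1,2^{-1},\dots,2^{-J_0}\}$, with
\[
h=3\cdot2^{-j},\qquad H=H_j=\tau+\log\big(2(J_0+1)^2|\Phi_j|\big).
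\]
All these inequalities hold on an event of probability at least $1-e^{-\tau}$, which does not depend on $v$. Put $R=4+3\sum_j2^{-j}H_j$. By Lemma~\ref{l:dec}, $R\le c\cL$.

On this event, fix $v$ and $k$, and write $Q=Q_k(v)$ and $\bar Q=\bar Q_k(v)$. Use the inequalities for the functions $\phi_j$ attached to $v$, sum over $j$ and apply $\E^*$. By \eqref{eq:dec}, for each $\theta$ in the grid,
\[
|Q-\bar Q|\le2+\theta(3\bar Q+2)+(R-4)/\theta\le3\theta\bar Q+R/\theta .
\]
If $\bar Q\le R$, then $\theta=1$ gives $|Q-\bar Q|\le4R$. If $R<\bar Q\le RT^2$, the grid contains $\theta$ with $\theta\le\sqrt{R/\bar Q}\le2\theta$, and this gives $|Q-\bar Q|\le5\sqrt{R\bar Q}$. If $\bar Q>RT^2$, then $|Q-\bar Q|\le2T\le\sqrt{\bar Q}$. In each case $|\sqrt Q-\sqrt{\bar Q}|\le5\sqrt R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:log}]
We first construct an example whose length and dimension are powers of a large integer $N$, up to logarithms, and then take products. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$. Put
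\[
b=\log N,\qquad\varrho=\lceil b^5\rceil,\qquad J=\Big\lfloor\frac{b}{10\log\varrho}\Big\rfloor,\qquad d_j=\lceil N^{1/2}\rceil\varrho^{J+1-j}\quad(1\le j\le J+1).
\]
Then $N^{1/2}\le d_j\le2N^{3/5}$, and $J\le b$ is of order $b/\log b$.

\emph{Step 1: nested frames.} For $j\le J$, any Euclidean space of dimension $d_j$ contains unit vectors $z_1,\dots,z_N$ such that
\begin{equation}\label{eq:frame}
|z_i'z_l|\le\mu_j:=\sqrt{6b/d_j}\quad(i\ne l),\qquad
\tfrac12|a|_2^2\le\Big|\sum_ia_iz_i\Big|_2^2\le2|a|_2^2
\end{equation}
for all $d_{j+1}$-sparse $a\in\R^N$. Indeed, normalised random sign vectors have both properties with probability $1-o(1)$. The first follows from Hoeffding's inequality. The second is the restricted isometry property of sign matrices, which holds for sparsity up to a constant multiple of $d_j/\log N$ \citep[Theorem~5.2]{bddw2008}.

There are $J$ stages, each of $N_0=\lceil Nb/4\rceil$ time steps. At each step we draw an independent uniform label from $\{1,\dots,N\}$. Let $V_1=\R^{d_1}$. At the start of stage $j$ we have a subspace $V_j$ of dimension $d_j$, and we choose vectors $z_{j,1},\dots,z_{j,N}\in V_j$ satisfying \eqref{eq:frame}, by a fixed rule. At the end of the stage, let $U_j$ consist of the $d_{j+1}$ smallest labels not drawn during it. If there are too few, declare failure and take $U_j=\{1,\dots,d_{j+1}\}$. Let $V_{j+1}\subset V_j$ be the span of $\{z_{j,i}:i\in U_j\}$. It has dimension $d_{j+1}$ by \eqref{eq:frame}.

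The number of labels missed in a stage has mean $(1+o(1))N^{3/4}$. It is a sum of negatively correlated indicators, so its variance is at most its mean. By Chebyshev's inequality, a failure occurs with probability $O(JN^{-3/4})$.

\emph{Step 2: the observations.} Let $g_1,\dots,g_{N^4}$ be independent standard Gaussian vectors in $\R^{d_1}$, independent of the labels. Define $x^{j,i}\in[-1,1]^{N^4+JN}$ by the two groups of coordinates
\begin{align*}
x^{j,i}_k&=\sin(z_{j,i}'g_k)&&(k\le N^4),\\
x^{j,i}_{(j',l)}&=1\{j'=j,\ l\ne i\}\,z_{j,i}'z_{j,l}/\mu_j&&(j'\le J,\ l\le N).
\end{align*}
If label $i$ is drawn at time $t$ in stage $j$, set $X_t=\varepsilon_tx^{j,i}$, where $\varepsilon_t$ is an independent sign. Let $\F_t$ be generated by all the $g_k$ and by the labels and signs up to time $t$. Then $\E_{t-1}X_t=0$, and $\E_{t-1}[X_tX_t']=N^{-1}\sum_ix^{j,i}(x^{j,i})'$ during stage $j$.

\emph{Step 3: the missed direction.} Choose $w\in V_{J+1}$, as a function of the labels only, with
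\[
|w|_2^2=b,\qquad\max_{j,i}|z_{j,i}'w|\le3bN^{-1/4}.
\]
Such a vector exists by Hoeffding's inequality, applied to random signs on an orthonormal basis of $V_{J+1}$. Since $w\in V_{j+1}$, we can write $w=\sum_ia_{j,i}z_{j,i}$ with $a_j$ supported on $U_j$. By \eqref{eq:frame}, $b/2\le|a_j|_2^2\le2b$. Define $v$ by
\[
v_k=e^{1/2}N^{-4}\exp(w'g_k-b/2),\qquad v_{(j,l)}=-\mu_ja_{j,l}.
\]
The first group uses a Gaussian tilt to encode $w$ at constant $\ell_1$ cost. This is the effect behind the lower bound of \citet{g1989} on the inradius of a random polytope. The second group cancels the cross terms of each frame, and its $\ell_1$ norm is at most
\[
\sum_{j\le J}\mu_j\sqrt{2bd_{j+1}}=J\sqrt{12b^2/\varrho}=o(1).
\]

Condition on the labels. For a unit vector $z$ and standard Gaussian $g$,
\[
\E\big[e^{w'g-b/2}\sin(z'g)\big]=\E\sin(z'g+z'w)=e^{-1/2}\sin(z'w).
\]
Hence $\sum_kv_k$ has mean $e^{1/2}$ and $\sum_kv_kx_k^{j,i}$ has mean $\sin(z_{j,i}'w)$. Each has variance at most $e^{1+b}N^{-4}=eN^{-3}$. By Chebyshev's inequality, all these sums are within $N^{-2/3}$ of their means, except with probability $O(JN^{-2/3})$. Moreover $|\sin(z_{j,i}'w)-z_{j,i}'w|\le|z_{j,i}'w|^3\le N^{-2/3}$ for large $N$. The second group contributes to $v'x^{j,i}$ exactly
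\[
-\sum_{l\ne i}a_{j,l}\,z_{j,i}'z_{j,l}=a_{j,i}-z_{j,i}'w .
\]
Thus, with probability $1-o(1)$, there is no failure, $|v|_1\le2$, and
\[
|v'x^{j,i}-a_{j,i}|\le2N^{-2/3}\qquad\text{for all }j,i .
\]
Call this event a success. On it, every label $i$ drawn in stage $j$ has $a_{j,i}=0$, so for large $N$,
\begin{align*}
\sum_t(v'X_t)^2&\le4JN_0N^{-4/3}\le1,\\
\sum_tv'\E_{t-1}[X_tX_t']v&\ge\frac{JN_0}{N}\big(\sqrt{b/2}-2N^{-1/6}\big)^2\ge\frac{Jb^2}{12}.
\end{align*}

\emph{Step 4: products.} Replace $X_t$ by $(X_t',-X_t',0)'$, which has $n_1\le N^5$ coordinates. On a success, the linear functional $v/2$ is represented by a probability vector $\pi$ on these coordinates. Otherwise let $\pi$ be the point mass at the zero coordinate.

Take $N=\lfloor T^{1/5}\rfloor$ and $m=\lfloor\log n/\log T\rfloor$, so that $1\le m\le\sqrt T$. Run $m$ independent copies $X^{(1)},\dots,X^{(m)}$ of the example, one after another. Index the coordinates of a new process by $(k_1,\dots,k_m)\in\{1,\dots,n_1\}^m$. During copy $l$, let this coordinate equal coordinate $k_l$ of $X_t^{(l)}$. The new process uses $n_1^m\le n$ coordinates and $mJN_0\le T$ time steps, and we pad it with zeros.

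Let $v=\pi^{(1)}\otimes\dots\otimes\pi^{(m)}$. Then $|v|_1=1$, and during copy $l$ the vector $v$ acts on every possible observation as $\pi^{(l)}$ does. By Markov's inequality, at least half of the copies succeed with probability $1-o(1)$. The observed sum is then at most $m\le\log n$. The predictable sum is at least $mJb^2/96$, which is of order $\log n\,\log^2T/\log\log T$.
\end{proof}

\subsection{Mixingales}
\begin{proof}[Proof of Theorem~\ref{t:main}]
(a) Let $m_0=0$ and $m_l=2^{l-1}$ for $l\ge1$, and let $l_*$ be the largest $l$ with $m_l\le T$. For $l\le l_*$ define
\[
W_t^l=\E_{t-m_l}[X_tX_t']-\E[X_tX_t'],\qquad Q^l(v)=\sum_{t=1}^T\big(v'W_t^lv+2\Lambda|v|_2^2\big),
\]
and put $Q^{l_*+1}(v)=2T\Lambda|v|_2^2$. Then $W_t^l\succeq-\Lambda I$, and $\E_{t-m_{l+1}}W_t^l=W_t^{l+1}$ for $l<l_*$. Let $K_l=\Theta\rho_{m_l}$. We claim that, with probability at least $1-e^{-\tau}$,
\begin{equation}\label{eq:step}
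\Big|\sqrt{Q^l(v)}-\sqrt{Q^{l+1}(v)}\Big|\le c\,|v|_1\sqrt{m_{l+1}K_l\cL}\qquad\text{for all }v\text{ and all }l\le l_* .
\end{equation}
Levels with $K_l=0$ are trivial and are omitted below.

\emph{Truncation.} Let $A_t^l=W_t^l1\{\mn{W_t^l}_{\max}\le K_l\}$. The whole matrix is truncated at once, so $A_t^l\succeq-\Lambda I$. Put $\delta_t^l=\mn{W_t^l-A_t^l}_{\max}$. If $p=\infty$, then $\delta_t^l=0$. Otherwise,
\[
\E\delta_t^l\le K_l^{1-p}\,\E\mn{W_t^l}_{\max}^p\le n^2\Theta^{-p}K_l .
\]
There are at most $2T$ levels. By Markov's inequality, except with probability $4T^2n^2\Theta^{-p}=e^{-\tau}/2$,
\begin{equation}\label{eq:trunc}
\sum_{t=1}^T\big(\delta_t^l+\E_{t-m_{l+1}}\delta_t^l\big)\le K_l\qquad\text{for all }l\le l_* .
\end{equation}

\emph{Levels $l<l_*$.} Split $\{1,\dots,T\}$ into residue classes modulo $m_{l+1}$. Along each class, apply Theorem~\ref{t:mart} to $A_t^l$, with the filtration restricted to that class, $K=K_l$, $\kappa=\Lambda$, and $\tau+\log(4T)$ in place of $\tau$. The predictable matrices are $\E_{t-m_{l+1}}A_t^l$. There are at most $2T$ classes over all levels, so all the resulting inequalities hold except with probability $e^{-\tau}/2$. Combine the classes of one level by the triangle inequality
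\[
\Big|\big(\textstyle\sum_ax_a\big)^{1/2}-\big(\sum_ay_a\big)^{1/2}\Big|\le\Big(\sum_a(\sqrt{x_a}-\sqrt{y_a})^2\Big)^{1/2}.
\]
This gives \eqref{eq:step} with $A_t^l$ and $\E_{t-m_{l+1}}A_t^l$ in place of $W_t^l$ and $W_t^{l+1}$. By \eqref{eq:trunc}, undoing the truncation changes each square root by at most $|v|_1\sqrt{K_l}$.

\emph{Level $l_*$.} By \eqref{eq:trunc}, $|Q^{l_*}(v)-Q^{l_*+1}(v)|\le(T+1)K_{l_*}|v|_1^2$. Since $m_{l_*+1}\ge T+1$, the claim \eqref{eq:step} follows.

\emph{Summation.} For $l\ge1$, monotonicity gives
\[
\sqrt{m_{l+1}\rho_{m_l}}\le4\sum_{m_l/2<m\le m_l}\sqrt{\rho_m/(m+1)}.
\]
Summing \eqref{eq:step} over $l$ therefore yields
\[
\Big|\sqrt{Q^0(v)}-\sqrt{2T\Lambda}\,|v|_2\Big|\le x:=c\,|v|_1\sqrt{\Theta D_T\cL}.
\]
Hence $T|v'(\widehat\Sigma-\Sigma)v|=\big|Q^0(v)-2T\Lambda|v|_2^2\big|\le x\big(2\sqrt{2T\Lambda}\,|v|_2+x\big)$, which is \eqref{eq:main}.

(b) The entries of $X_tX_t'$ have $L_p$ norm at most $\sigma^2$. Truncate these matrices at $\Theta\sigma^2$ as above, and apply Theorem~\ref{t:mart} with $\kappa=0$ on the residue classes modulo $m$. This gives
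\[
\Big|\sqrt{Tv'\widehat\Sigma v}-\Big(\sum_tv'\E_{t-m}[X_tX_t']v\Big)^{1/2}\Big|\le c\,|v|_1\sqrt{m\Theta\sigma^2\cL}.
\]
As at level $l_*$, the sum under the second root differs from $Tv'\Sigma v$ by at most $(T+1)\Theta\rho_m|v|_1^2$. We have used two truncations and at most $T$ classes, so the failure probability is again at most $e^{-\tau}$.
\end{proof}

\subsection{Linear processes}
\begin{proof}[Proof of Lemma~\ref{l:mom}]
The case $k=1$ is Minkowski's inequality. For $k=2$ it is enough to consider finite sums. The variable $\E_{t-m}b'u_t$ has $L_1$ norm at most $nc_0|b|_\nu e^{-m^\gamma/c_0}$ and $L_{2p}$ norm at most $cp^{1/\alpha}|b|_\nu$. Since $n^{1/(2p-1)}\le e$, \eqref{eq:interp} gives
\[
\|\E_{t-m}b'u_t\|_p\le cp^{1/\alpha}|b|_\nu\,e^{-m^\gamma/(2pc_0)} .
\]
Thus $b_j'u_{t-j}=\sum_{m\ge0}d_{j,m}$ in $L_p$, where $d_{j,m}=(\E_{t-j-m}-\E_{t-j-m-1})\,b_j'u_{t-j}$. For fixed $m$, the $d_{j,m}$ are martingale differences when ordered by decreasing $j$. Hence $\|\sum_jd_{j,m}\|_p^2\le(p-1)\sum_j\|d_{j,m}\|_p^2$ \citep[Theorem~2.1]{r2009}. Sum the square roots over $m$, using $\sum_me^{-m^\gamma/(2pc_0)}\le cp^{1/\gamma}$.
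\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lp}]
Take $p=\ell$, and write $\beta_m=\beta_{m,k}$ and $a=p^{a_k}$. Fix $t$ and $m\le T$, and let $\Pi Z=\E_{t-m}Z-\E Z$. We show that
\begin{equation}\label{eq:inherit}
\|\Pi(Y_{it}Y_{lt})\|_p\le ca^2\big(\beta_0^2\,e^{-m^\gamma/(cp)}+\beta_{\lceil m/2\rceil}^2\big).
\end{equation}
Split $Y_{it}=H_i+M_i+P_i$ into the lags $j<m/2$, $m/2\le j<m$ and $j\ge m$. By Lemma~\ref{l:mom}, the product $(M_i+P_i)(M_l+P_l)$ accounts for the second term of \eqref{eq:inherit}. The rest is
\[
Z=(H_iH_l+H_iM_l+M_iH_l)+(H_iP_l+P_iH_l),
\]
and the same lemma gives $\|\Pi Z\|_{2p}\le ca^2\beta_0^2$.

The first bracket is a linear combination of products of two innovations, the later of which is dated after $t-m/2$. The absolute coefficients sum to at most $(nT\beta_0)^2$. By (ii), $\Pi$ of this bracket has $L_1$ norm at most $c(nT\beta_0)^2e^{-m^\gamma/c}$. In the second bracket, $P_l$ is $\F_{t-m}$-measurable, so
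\[
\|\Pi(H_iP_l)\|_1\le2\|P_l\|_2\,\|\E_{t-m}H_i\|_2\le ca\beta_0\cdot nT\beta_0\,e^{-m^\gamma/c}.
\]
Here we applied (i), (ii) and \eqref{eq:interp} with exponent $2$ to each innovation in $H_i$. The term $P_iH_l$ is symmetric. Altogether $\|\Pi Z\|_1\le ca^2\beta_0^2(nT)^2e^{-m^\gamma/c}$. Since $(nT)^{2/(2p-1)}\le e^2$, \eqref{eq:interp} now gives \eqref{eq:inherit}.

Thus $\{Y_t\}$ is a second-order $L_p$-mixingale with
\[
\sqrt{D_T}\le ca\big(\beta_0\,p^{1/(2\gamma)}+B_{T,k}\big)\le ca\,p^{1/(2\gamma)}B_{T,k}.
\]
Apply Theorem~\ref{t:main}(a) in dimension $d\le c_0n$, where $\Theta\le c$ and $\cL\le c\,\ell\log^2(2T)$.
\end{proof}

\subsection{LASSO estimation of vector autoregressions}
\begin{proof}[Proof of Theorem~\ref{t:lasso}]
Let $\widehat\Sigma=T^{-1}\sum_tZ_tZ_t'$. As in the proof of Theorem~\ref{t:acov}, $Z_t$ is a linear process with $B_{T,1}\le c$, and its covariance has norm at most $pc_0$. Theorem~\ref{t:lp} and the inequality between arithmetic and geometric means give, with probability at least $1-e^{-\tau}$,
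\begin{equation}\label{eq:re}
v'\widehat\Sigma v\ge\frac{|v|_2^2}{2c_0}-c_4\xi_1^2|v|_1^2\qquad\text{for all }v .
\end{equation}
Next apply Theorem~\ref{t:lp} to each bivariate process $(W_{it}/\sigma_W,Y_{j,t-h})$, $1\le h\le p$, with $\tau+\log(n^2p)$ in place of $\tau$. These processes have bounded memory constants and bounded variances. The normal equations give $\sum_t\E[W_{it}Z_t]=0$. By \eqref{eq:snorm} with $s=1$, and since $\xi_1\le1$, with probability at least $1-e^{-\tau}$ we have
\begin{equation}\label{eq:db}
\max_i\Big|\frac1T\sum_tW_{it}Z_t\Big|_\infty\le c\sigma_W\xi_1\le\lambda/2 ,
\end{equation}
provided $c_1\ge1$ is large enough.

The rest is the usual deterministic argument \citep{nrwy2012}. Fix $i$, and put $\Delta=\widehat a_i-a_i^*$, $\epsilon^2=R_q\lambda^{2-q}$ and $S=\{j:|a_{ij}^*|>\lambda\}$. Then $\lambda^2|S|\le\epsilon^2$ and $\lambda\sum_{j\notin S}|a_{ij}^*|\le\epsilon^2$. Optimality of $\widehat a_i$ and \eqref{eq:db} give $\Delta'\widehat\Sigma\Delta\le\lambda|\Delta|_1+2\lambda(|a_i^*|_1-|\widehat a_i|_1)$. Hence
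\[
\Delta'\widehat\Sigma\Delta+\lambda|\Delta|_1\le4\lambda\sum_{j\in S}|\Delta_j|+4\lambda\sum_{j\notin S}|a_{ij}^*|\le4\epsilon(|\Delta|_2+\epsilon).
\]
Since $\xi_1\le\lambda$, substituting both bounds in \eqref{eq:re} yields
\[
\frac{|\Delta|_2^2}{2c_0}\le4\epsilon(|\Delta|_2+\epsilon)+32c_4\epsilon^2(|\Delta|_2^2+\epsilon^2).
\]
If $\epsilon^2\le c_2:=1/(128c_0c_4)$, the last term is at most $(|\Delta|_2^2+\epsilon^2)/(4c_0)$. It follows that $|\Delta|_2\le c\,\epsilon$.
\end{proof}

\end{document}
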